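# Linear Repair and Secure Beamforming with Shift Matrices: Sharp Limits and a Gap Between Finite Fields and the Reals

Claude

*Autonomous unpublished manuscript*

*Abstract*—Papailiopoulos and Dimakis expressed the repair of a maximum-distance separable (MDS) code, and jamming-free beamforming in a multiple-access compound wiretap channel, as matching rank minimizations. The first is posed over a finite field and the second over the reals. We study both when the matrices are scaled shifts, allowing any number of stripes to be processed jointly. Let $L$ be the number of parities or users, $k$ the number of systematic nodes, and $\theta_L=(1-1/L)^L$.

*i)* In their repair model, where each parity sends a $1/L$ fraction of its contents, a code containing every tuple of shifts has optimal overhead exactly $(1-\theta_L)k$ over every field, provided $L$ divides the order of the shift group. The corresponding beamforming secure degrees of freedom tend to $\theta_L$ as the group grows.

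*ii)* For other shift patterns the field is decisive. We construct MDS codes with overhead at most $(1+\epsilon)k/L$ in characteristic $p$, while the same matrices over the reals need at least $(1-\theta_L-\epsilon)k$ in the same model. This gap is the largest possible up to a constant factor. For almost all real scalings, even unrestricted linear repair needs $(1-\epsilon)k/2$.

*iii)* The known $3/4$ download for a data node of the RDP code is optimal among all linear schemes. For EVENODD we determine the linear optimum to within one symbol per stripe.

## I. INTRODUCTION

Interference alignment underlies both high-SNR wireless signaling [2] and the efficient repair of storage codes, whose download is limited by the cut-set bound of [3]. Papailiopoulos and Dimakis [1] made the analogy precise. Coding matrices become channel matrices, the failed node becomes the legitimate receiver, and the other systematic nodes become eavesdroppers. Their mapping needs a common field, and they assume that a solver for a finite field can be converted to one for the reals [1, footnote 2]. They also point out that the mapping is useful only when the coding matrices resemble a physical channel.

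Shift matrices are natural on both sides. They are the building blocks of the EVENODD, RDP and STAR codes [4]–[6], and of permutation and zigzag codes [7], [8]. For RDP and EVENODD, a data node can be rebuilt from about $3/4$ of the file [9], [10]. For RDP, [9] proves this optimal among schemes that read symbols along row and diagonal parity checks. Helpers may instead send arbitrary linear combinations, which is known to help for Reed–Solomon codes [11]. The general lower bounds of [11]–[13] depend on the parameters of a code and do not use its shift structure. For RDP and EVENODD we know of no earlier bound on all linear schemes whose leading constant exceeds the cut-set value $1/2$.

On the wireless side, shifts model propagation delays [14]. Li and Özgür [15] proved limits on linear alignment for generic diagonal channels, but shifts are far from generic. Dependence on the characteristic is known in network coding [16] and index coding [17]. We are not aware of an earlier quantitative separation for the two problems of [1].

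**Our contributions**: We first determine the best possible alignment when the $L$ shifts range independently over a group. Over any field, the average fraction of dimensions left free is at most $\theta_L=(1-1/L)^L<1/e$. This is the idle probability of slotted random access, familiar from the collision channel [18], and uncoded time hopping attains it. The converse rests on a product inequality for independent random subspaces, which we believe to be new.

We then keep only a sparse set of shifts. Over the reals the limit $\theta_L$ persists, whereas in characteristic $p$ the alignment becomes almost perfect. Hence no conversion between the fields can preserve performance, even up to a factor $o(L)$ in overhead. This does not contradict the theorems of [1], which compare the two problems over one field. Finally, we close the gap between $1/2$ and $3/4$ for RDP and EVENODD.

All results concern linear schemes. The secure degrees of freedom (S-DoF) are those of [1], which uses no artificial noise. Cooperative jamming is a different model, in which $(L-1)/L$ is attainable for generic gains without knowledge of the eavesdropper [19].

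## II. REPAIR OF SHIFT CODES

In this section we define the codes and reduce their repair to a problem about direct sums.

Let $\mathbb F$ be a field, $G$ a finite abelian group, and $b\ge1$ the number of stripes. Each node stores a vector of $\mathbb F^\alpha=\mathbb F^G\otimes\mathbb F^b$, where $\alpha=b|G|$. For $g\in G$, the *shift* $\mathbf T_g$ is the permutation matrix that maps $\mathbf e_a\otimes\mathbf v$ to $\mathbf e_{a+g}\otimes\mathbf v$.

A *shift code* has $k$ systematic nodes $\mathbf f_1,\dots,\mathbf f_k$ and $L=n-k\ge2$ parities. Parity $l$ stores $\sum_u(\mathbf A_u^{(l)})^T\mathbf f_u$, where
$$\mathbf A_u^{(l)}=\lambda_{u,l}\mathbf T_{g_{u,l}}$$
and the *weights* $\lambda_{u,l}$ are nonzero. We write $\mathbf g_u=(g_{u,1},\dots,g_{u,L})$. Every square block minor is a nonzero polynomial in the weights, so suitable weights make the code MDS over any large enough field.

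Suppose that systematic node $i$ fails. A *linear scheme* recovers $\mathbf f_i$ linearly from linear functions of the other nodes. Its overhead $\delta$ is the number of downloaded symbols divided by $\alpha$. Let $\mathbf D_l^T$ be the overall map applied to parity $l$. Comparing coefficients shows that $\sum_l\mathbf A_i^{(l)}\mathbf D_l=\mathbf I$, and that node $u\ne i$ sends at least $\operatorname{rank}\sum_l\mathbf A_u^{(l)}\mathbf D_l$ symbols. The parities together send at least $\alpha$ symbols, so
$$\delta\ge\frac1\alpha\sum_{u=1}^k\operatorname{rank}\Big(\sum_l\mathbf A_u^{(l)}\mathbf D_l\Big).\tag{1}$$

We call the schemes of [1] *standard*. In these, parity $l$ applies a repair matrix $\mathbf R^{(l)}$ with $\alpha/L$ columns, and
$$\delta=\frac1\alpha\sum_{u=1}^k\operatorname{rank}\big[\mathbf A_u^{(1)}\mathbf R^{(1)}\ \cdots\ \mathbf A_u^{(L)}\mathbf R^{(L)}\big],\tag{2}$$
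where the term $u=i$ must have rank $\alpha$. This overhead always lies between the cut-set bound $(k+L-1)/L$ and $k$.

A *splitting* is a decomposition $\mathbb F^\alpha=W_1\oplus\dots\oplus W_L$. It is *balanced* if all the $W_l$ have the same dimension. Its *idle fraction* at $\mathbf g\in G^L$ is
$$\kappa(\mathbf g)=1-\frac1\alpha\dim\sum_l\mathbf T_{g_l}W_l .$$
Taking $W_l$ to be the column space of $\mathbf A_i^{(l)}\mathbf R^{(l)}$ in (2) gives the following.

*Lemma 1:* For any nonzero weights, standard schemes for node $i$ correspond to balanced splittings, and
$$\delta=\sum_{u=1}^k\big(1-\kappa(\mathbf g_u-\mathbf g_i)\big).$$

## III. COMPOUND WIRETAP CHANNELS WITH SHIFTS

In this section we show that the same function $\kappa$ governs secrecy.

There are $L$ users, one legitimate receiver with index $0$, and non-colluding eavesdroppers $v=1,\dots,K-1$. User $l$ reaches receiver $v$ through $\mathbf H_v^{(l)}=\lambda_{v,l}\mathbf T_{g_{v,l}}$, with $\lambda_{v,l}\neq0$. For cyclic $G$ this is a gain and a cyclic delay, and $b$ is the length of a symbol extension. For beamforming matrices $\mathbf V^{(l)}$, put
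$$r_v=\operatorname{rank}\big[\mathbf H_v^{(1)}\mathbf V^{(1)}\ \cdots\ \mathbf H_v^{(L)}\mathbf V^{(L)}\big].$$
The normalized S-DoF of [1, (11)] are
$$\eta=\frac1\alpha\Big[r_0-\max_{v\ge1}r_v\Big]^+.\tag{3}$$
The physical case is $\mathbb F=\mathbb R$, but (3) can be evaluated over any field.

*Lemma 2:* Every balanced splitting gives beamformers with $\alpha/L$ columns and $\eta=\min_{v\ge1}\kappa(\mathbf g_v-\mathbf g_0)$. Conversely, for beamformers with any numbers of columns, some splitting satisfies $\eta\le\min_{v\ge1}\kappa(\mathbf g_v-\mathbf g_0)$.

Thus repair depends on the mean idle fraction, and secrecy on the smallest one.

## IV. ESTABLISHING THE LIMITS

We state the results here and prove them in the Appendix.

### A. Independent Shifts over Any Field

Let $X$ be a random subspace of a finite-dimensional space $H$, taking finitely many values. Put $\phi(Y)=\mathbb E\dim(X\cap Y)$ for subspaces $Y\subseteq H$. Starting from $Y_0=0$, let
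$$\mu_j=\max_{Y\supsetneq Y_{j-1}}\frac{\phi(Y)-\phi(Y_{j-1})}{\dim Y-\dim Y_{j-1}},$$
and let $Y_j$ be the largest maximizer, whose existence is checked in the Appendix. We stop on reaching $H$. This is a filtration of Harder–Narasimhan type [20]. We call the $Y_j$ the *steps* of $X$ and the $\mu_j$ its *slopes*.

*Lemma 3:* Let $Q_1,\dots,Q_L$ be independent random subspaces over any field, each taking finitely many values. Every step $Y_j$ of $X=Q_1\cap\dots\cap Q_L$ satisfies
$$\mu_j\le\prod_{l=1}^L\frac{\mathbb E\dim(Q_l\cap Y_j)}{\dim Y_j}.$$

For independent random sets, the probability that a point lies in all of them is a product. Lemma 3 replaces this fact for subspaces. Its role resembles that of Lieb's theorem in matrix concentration [21], but it needs no inner product.

*Theorem 1:* For every field, every $G$, every $b$ and every splitting,
$$\frac1{|G|^L}\sum_{\mathbf g\in G^L}\kappa(\mathbf g)\le\theta_L .$$
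If $L$ divides $|G|$, a balanced splitting attains equality for every $b$. For any $G$ and $b=L^{|G|}$, some balanced splitting has $\kappa(\mathbf g)=\theta_L$ at every $\mathbf g$ with distinct entries.

*Corollary 1:* Let $L$ divide $|G|$, and let $\mathbf g_1,\dots,\mathbf g_k$ list $G^L$. For every field and every $b$, the least overhead of a standard scheme for any systematic node is exactly $(1-\theta_L)k$.

*Corollary 2:* Let $|G|\ge L$, and let the relative shifts $\mathbf g_v-\mathbf g_0$ of the eavesdroppers be all tuples with distinct entries. The supremum $\eta^*$ of (3) over all $b$ and all beamformers satisfies
$$\theta_L\le\eta^*\le\theta_L\prod_{j=1}^{L-1}\Big(1-\frac j{|G|}\Big)^{-1}.$$

For large $G$, unknown delays therefore lower the beamforming S-DoF from the value $(L-1)/L$ of [1] to less than $1/e$.

### B. Finite Fields Versus the Reals

A random $g\in G$ is *$\xi$-biased* if $|\mathbb E\chi(g)|\le\xi$ for every nontrivial complex character $\chi$. Over $\mathbb C$, and hence over $\mathbb R$, small bias obstructs alignment almost as much as uniformity does.

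*Lemma 4:* Let $\mathbb F=\mathbb C$, let $b$ be arbitrary, and let $g_1,\dots,g_L$ be independent and $\xi$-biased.

(a) Every splitting has $\mathbb E\kappa(\mathbf g)\le\theta_L+2\xi\sqrt L$.

(b) Suppose that $\xi\sqrt L\le1/(3L)$, and that $\mathbf C_1,\dots,\mathbf C_L$ are $\alpha\times\alpha$ matrices with invertible sum. Then
$$\mathbb E\max_{\mathbf z\in\mathbb C^L}\operatorname{rank}\sum_lz_l\mathbf T_{g_l}\mathbf C_l\ge\frac\alpha2 .$$

In positive characteristic this fails badly.

*Theorem 2:* Fix $L\ge2$, $0<\epsilon<1$ and a prime $p$. There are an elementary abelian $p$-group $G$ and shifts for $k=O_{L,\epsilon}((\log p)^L)$ systematic nodes such that the following hold for every systematic node.

(a) Over every field of characteristic $p$ and for all nonzero weights, some standard scheme has $\delta\le(1+\epsilon)k/L$. Its number of stripes depends only on $L$ and $\epsilon$.

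(b) Over $\mathbb R$, for all nonzero weights and every $b$, every standard scheme has $\delta\ge(1-\theta_L-\epsilon)k$. For some $b$ there is one with $\delta\le(1-\theta_L+\epsilon)k$.

(c) Over $\mathbb R$, if the weights are algebraically independent over $\mathbb Q$, then for every $b$ every linear scheme has $\delta\ge(1-\epsilon)k/2$.

As $\epsilon\to0$, the ratio between (b) and (a) tends to $(1-\theta_L)L>(1-1/e)L$. Two standard overheads never differ by more than a factor $L$. The hypothesis of (c) holds for almost all real weights, and such weights make the code MDS.

*Corollary 3:* Fix $L$ and $\epsilon$, and let $p$ be a sufficiently large prime. The code of Theorem 2 has integer weights that make it MDS over both $\mathbb F_p$ and $\mathbb R$. Some of its block rows form a channel on which (3) reaches $(L-1)/L-\epsilon$ over $\mathbb F_p$, but is at most $\theta_L+\epsilon$ over $\mathbb R$ for every symbol extension.

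The next example gives the construction. Its shifts are low-rank matrices, which are nearly uniform as far as characters can tell.

*Example 1:* Put
$$\xi=\frac{\epsilon}{3L^2},\quad t=\Big\lceil\log_2\frac2\xi\Big\rceil,\quad r=\Big\lceil\frac{4Lt}\epsilon\Big\rceil,\quad s=\Big\lceil\frac{2L}\epsilon\Big\rceil,\quad w=\Big\lceil\frac1\epsilon\Big\rceil .$$
Let $G$ be the additive group of $s$-tuples of $(L-1)r\times r$ matrices over $\mathbb F_p$. Write $a[c]$ for component $c$ of $a\in G$. The Appendix provides a list $\Sigma$ of
$$d=\lceil16\xi^{-2}\ln(4|G|)\rceil$$
elements of $G$. All their components have rank at most $t$, and a uniform entry of the list is $\xi$-biased.

Let $\mathbf E_1=\mathbf 0$, and define $(L-1)r\times r$ blocks by $[\mathbf E_2\ \cdots\ \mathbf E_L]=\mathbf I$. Let $e_{c,l}\in G$ have $\mathbf E_l$ in component $c$ and zeros elsewhere. For each *class* $c\in\{1,\dots,s\}$ and each $(\sigma_1,\dots,\sigma_L)\in\Sigma^L$, create $w^L$ nodes with shifts
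$$g_{u,l}=\sigma_l+e_{c,l}.$$
Thus $k=s(dw)^L$. Grouping nodes into classes follows the duplication idea of [8]. The $w^L$ copies are needed only for part (c).

### C. The RDP and EVENODD Codes

For the classical two-parity codes we can treat all linear schemes.

Let $q=2m+1$ be a prime different from the characteristic of $\mathbb F$; the usual case is $\mathbb F=\mathbb F_2$. One stripe has columns $c_0,\dots,c_{q-1}$, viewed as polynomials of degree at most $q-2$. Define
$$P=\sum_jc_j,\qquad D=\sum_jx^jc_j\bmod(x^q-1),\qquad Q=D\bmod(1+x+\dots+x^{q-1}).$$
EVENODD stores the $q$ columns together with $P$ and $Q$. RDP stores the $q$ columns subject to $P=0$, so that the last column is the row parity. It also stores the first $q-1$ coefficients of $D$.

*Theorem 3:* Let any column $c_i$ fail, and let $b$ stripes be repaired jointly. The least download over all linear schemes is

(a) exactly $3m^2b=\frac34(q-1)^2b$ symbols for RDP;

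(b) between $(3m^2+m)b$ and $(3m^2+m+1)b$ symbols for EVENODD.

The upper bounds use the hybrid row and diagonal recovery of [9], [10]. The new part is the converse. It counts the roots of a determinant, in the manner of the folded Wronskian argument of [22].

*Example 2:* STAR has the three parities $\sum_jx^{lj}c_j \bmod (1+x+\dots+x^{q-1})$, for $l\in\{-1,0,1\}$. The same argument shows that every linear repair of a data column downloads at least $(\frac7{12}q^2-O(q))b$ symbols. The cut-set constant is $1/3$. We do not claim that $7/12$ is attained.

## V. CONCLUSIONS

When all tuples of shifts are present, the rank minimizations of [1] are governed by $(1-1/L)^L$ over every field, and uncoded strategies attain this value. For sparse sets of shifts, the finite-field and real optima can differ by a factor of order $L$. For RDP, neither linear computation at the helpers nor joint processing of stripes improves on $3/4$.

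We leave open the unrestricted linear optimum in Corollary 1, the optimum for STAR, and whether a gap as in Theorem 2 occurs for cyclic groups.

## APPENDIX

**Proof of Lemma 2**: For the first claim, let the columns of $\mathbf H_0^{(l)}\mathbf V^{(l)}$ be a basis of $W_l$.

For the second, start with the column spaces $W_l$ of $\mathbf H_0^{(l)}\mathbf V^{(l)}$. Add $\alpha-r_0$ dimensions to $W_1$ so that the spaces span $\mathbb F^\alpha$. Then shrink them until their sum is direct and still spans. Each eavesdropper's rank has grown by at most $\alpha-r_0$, so $\alpha\kappa(\mathbf g_v-\mathbf g_0)\ge r_0-r_v$. $\square$

**Proof of Lemma 3**: We first record the properties of the filtration of an arbitrary $X$. Since $(X\cap Y)+(X\cap Y')\subseteq X\cap(Y+Y')$,
$$\phi(Y)+\phi(Y')\le\phi(Y+Y')+\phi(Y\cap Y').\tag{4}$$
On subspaces containing $Y_{j-1}$, the function
$$\phi(Y)-\phi(Y_{j-1})-\mu_j(\dim Y-\dim Y_{j-1})$$
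is nonpositive and satisfies (4). Its zeros are therefore closed under sums, so there is a unique largest maximizer $Y_j$. Its maximality gives $\mu_j>\mu_{j+1}$.

Define the *profile* $x_1\ge\dots\ge x_{\dim H}$ by repeating $\mu_j$ exactly $\dim Y_j-\dim Y_{j-1}$ times. For any subspace $Z$, apply (4) to $Z\cap Y_j$ and $Y_{j-1}$, and then use the definition of $\mu_j$. This gives
$$\phi(Z\cap Y_j)-\phi(Z\cap Y_{j-1})\le\mu_j\big(\dim(Z\cap Y_j)-\dim(Z\cap Y_{j-1})\big).\tag{5}$$
The dimension differences in (5) sum to $\dim Z$, and the $j$th is at most $\dim Y_j-\dim Y_{j-1}$. Hence
$$\phi(Z)\le x_1+\dots+x_{\dim Z},\quad\text{with equality for }Z=H.\tag{6}$$

Now let $X=\bigcap_lQ_l$. Replace $H$ by $Y_j$ and each $Q_l$ by $Q_l\cap Y_j$. This preserves the first $j$ steps and slopes. We may thus assume that $Y_j=H$, so that $\mu=\mu_j$ is the smallest slope. We may also assume $\mu>0$.

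Let $X_0=H$ and $X_l=Q_1\cap\dots\cap Q_l$, with functions $\phi_l$ and profiles $x^{(l)}$. All entries of $x^{(0)}$ equal $1$. For every $Z$, the inclusion $X_l\supseteq X$ and (6) give
$$\phi_l(H)-\phi_l(Z)=\mathbb E\dim\frac{X_l+Z}Z\ge\phi(H)-\phi(Z)\ge\mu\operatorname{codim}Z.$$
Taking $Z$ to be the penultimate step of $X_l$ shows that all slopes of $X_l$ are positive.

Fix $l\geq1$. Let $0=Z_0\subset\dots\subset Z_J=H$ be the steps of $X_{l-1}$, with slopes $\nu_1>\dots>\nu_J$. Independence gives $\phi_l(Z)=\mathbb E\,\phi_{l-1}(Q_l\cap Z)$. Apply (5) to $X_{l-1}$ with $Z=Q_l$, divide by the slope, sum and average:
$$\sum_{a=1}^J\frac{\phi_l(Z_a)-\phi_l(Z_{a-1})}{\nu_a}\le\mathbb E\dim Q_l .$$
For $0<a<J$, the coefficient of $\phi_l(Z_a)$ on the left is $1/\nu_a-1/\nu_{a+1}<0$. We may therefore replace each $\phi_l(Z_a)$ by its upper bound from (6), which is exact for $a=0$ and $a=J$. The result is
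$$\sum_{\tau=1}^{\dim H}\frac{x^{(l)}_\tau}{x^{(l-1)}_\tau}\le\mathbb E\dim Q_l .$$
By the AM–GM inequality, the geometric mean of $x^{(l)}$ is at most that of $x^{(l-1)}$ times $\mathbb E\dim Q_l/\dim H$. Multiply these inequalities over $l$. Since $\mu$ is at most the geometric mean of $x^{(L)}$, the lemma follows. $\square$

**Proof of Theorem 1 and Corollaries 1 and 2**: Let $\mathbf g$ be uniform on $G^L$. Take annihilators with respect to the standard bilinear form, which shifts preserve, and put $Q_l=\mathbf T_{g_l}W_l^\perp$. These subspaces are independent, and $X=\bigcap_lQ_l$ has dimension $\alpha\kappa(\mathbf g)$.

For every $a\in G$, the subspace $\mathbf T_aX$ has the same law as $X$. By uniqueness, the first step $Y_1$ is invariant under all shifts. Hence $\dim(Q_l\cap Y_1)=\dim(W_l^\perp\cap Y_1)$ for every $\mathbf g$.

The spaces $W_l^\perp\cap Y_1$ have zero intersection, so their codimensions in $Y_1$ sum to at least $\dim Y_1$. The $L$ factors in Lemma 3 thus have mean at most $1-1/L$, and $\mu_1\le\theta_L$. Finally, $\mathbb E\dim X\le\mu_1\alpha$.

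If $L$ divides $|G|$, partition $G$ into equal parts $S_l$ and take $W_l=\mathbb F^{S_l}\otimes\mathbb F^b$. Each $a\in G$ avoids all the sets $S_l+g_l$ with probability $\theta_L$, so equality holds.

For $b=L^{|G|}$, index the stripes by the maps $\pi:G\to\{1,\dots,L\}$. Let $W_l$ be spanned by the vectors $\mathbf e_a\otimes\mathbf e_\pi$ with $\pi(a)=l$. Coordinate $(a,\pi)$ is idle exactly when $\pi(a-g_l)\ne l$ for all $l$. If the $g_l$ are distinct, this holds for a fraction $\theta_L$ of the maps $\pi$.

Corollary 1 now follows from Lemma 1. Corollary 2 follows from Lemma 2, because $\kappa\ge0$ and a fraction $\prod_{j<L}(1-j/|G|)$ of all tuples have distinct entries. $\square$

**Proof of Lemma 4**: We begin with a shift-invariant version of the scalings of Forster [23] and Gurvits [24]. Norms are Frobenius norms.

*Scaling.* Let $\mathbf C=\sum_l\mathbf C_l$ be invertible. For positive definite $\mathbf S$ commuting with all shifts, put
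$$\mathbf N=\sum_l\mathbf C_l^*\mathbf S\mathbf C_l,\qquad\Psi(\mathbf S)=\log\det\mathbf N-\log\det\mathbf S .$$
Cauchy–Schwarz gives $\mathbf N\succeq\mathbf C^*\mathbf S\mathbf C/L$, so $\Psi$ is bounded below. Define
$$\mathbf B_l=\mathbf S^{1/2}\mathbf C_l\mathbf N^{-1/2},\qquad\mathbf K_l=\mathbf B_l\mathbf B_l^*,\qquad\mathbf J=\frac1{|G|}\sum_{a\in G}\sum_l\mathbf T_a\mathbf K_l\mathbf T_a^* .$$
Then $\sum_l\mathbf B_l^*\mathbf B_l=\mathbf I$. The matrix $\mathbf J$ is positive definite, commutes with shifts, and has trace $\alpha$.

The matrix $\sum_l\mathbf B_l^*\mathbf J^{-1}\mathbf B_l$ has trace $\operatorname{tr}(\mathbf J^{-1}\mathbf J)=\alpha$, so its determinant is at most $1$. It follows that
$$\Psi(\mathbf S^{1/2}\mathbf J^{-1}\mathbf S^{1/2})\le\Psi(\mathbf S)+\log\det\mathbf J .$$
Along a minimizing sequence for $\Psi$ we therefore have $\liminf\det\mathbf J\ge1$. Together with $\operatorname{tr}\mathbf J=\alpha$, this forces $\mathbf J\to\mathbf I$. Given $\gamma>0$, fix $\mathbf S$ with $\|\mathbf J-\mathbf I\|\le\gamma$.

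Conjugation by shifts is a unitary action of $G$ on matrices, so it decomposes orthogonally into characters. Averaging over $g_l$ fixes the trivial component and multiplies each other component by a number of modulus at most $\xi$. Also $\mathbf 0\preceq\mathbf K_l\preceq\mathbf I$, so $\sum_l\|\mathbf K_l\|^2\le\sum_l\operatorname{tr}\mathbf K_l=\alpha$. Writing $\tilde{\mathbf K}_l=\mathbb E\,\mathbf T_{g_l}\mathbf K_l\mathbf T_{g_l}^*$, we obtain
$$\Delta:=\Big\|\sum_l\tilde{\mathbf K}_l-\mathbf I\Big\|\le\xi\sqrt{L\alpha}+\gamma.\tag{7}$$

*Part (a).* Let $\mathbf C_l$ contain a basis of $W_l$ in its own block of columns, with zeros elsewhere. Then $\mathbf N$ is block diagonal, and $\mathbf K_l$ is the orthogonal projection onto $\mathbf S^{1/2}W_l$. Since $\mathbf S^{1/2}$ commutes with shifts, we may replace $W_l$ by $\mathbf S^{1/2}W_l$ without changing $\kappa$.

Let $Q_l$ be the orthogonal complement of $\mathbf T_{g_l}W_l$. With $\Pi$ denoting orthogonal projection, $\dim(Q_l\cap Y)\le\operatorname{tr}(\Pi_{Q_l}\Pi_Y)$. Hence every $Y\neq0$ satisfies
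$$\frac1L\sum_l\frac{\mathbb E\dim(Q_l\cap Y)}{\dim Y}\le1-\frac1L+\frac{\Delta}{L\sqrt{\dim Y}} .$$
The left side lies in $[0,1]$, where $y\mapsto y^L$ is increasing and $L$-Lipschitz. By Lemma 3 and AM–GM, the slopes of $X=\bigcap_lQ_l$ satisfy $\mu_j\le\theta_L+\Delta/\sqrt{\dim Y_j}$.

Its profile therefore satisfies $x_\tau\le\theta_L+\Delta/\sqrt\tau$. Summing over $\tau$ gives $\mathbb E\dim X\le\theta_L\alpha+2\Delta\sqrt\alpha$. Apply (7) and let $\gamma\to0$.

*Part (b).* Let the $z_l$ be independent uniform phases, and put $\mathbf M=\sum_lz_l\mathbf T_{g_l}\mathbf B_l$. This matrix has the same rank as $\sum_lz_l\mathbf T_{g_l}\mathbf C_l$. Averaging first over the phases and then over the independent shifts gives $\mathbb E\operatorname{tr}\mathbf M^*\mathbf M=\alpha$ and
$$\mathbb E\operatorname{tr}\big((\mathbf M^*\mathbf M)^2\big)=\alpha+\sum_{l\ne l'}\operatorname{tr}(\tilde{\mathbf K}_l\tilde{\mathbf K}_{l'})\le\alpha+\Big(1-\frac1L\Big)\Big\|\sum_l\tilde{\mathbf K}_l\Big\|^2 .$$
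Since $(1-\frac1L)(1+\frac1{3L})^2<1$, inequality (7) bounds this by $2\alpha$ for small $\gamma$. Cauchy–Schwarz then gives $\alpha^2\le2\alpha\,\mathbb E\operatorname{rank}\mathbf M$. $\square$

**Proof of Theorem 2**: We use the code of Example 1.

*The list $\Sigma$.* Draw each component independently as $\mathbf U\mathbf V^T$, where $\mathbf U$ and $\mathbf V$ are independent uniform matrices over $\mathbb F_p$ with $t$ columns. For a nonzero matrix $\mathbf F$, averaging over $\mathbf U$ gives
$$\mathbb E\exp\!\big(2\pi\sqrt{-1}\,\operatorname{tr}(\mathbf F^T\mathbf U\mathbf V^T)/p\big)=\Pr[\mathbf F\mathbf V=\mathbf 0]\le p^{-t}\le\xi/2 .$$
Take $d$ independent samples, as in [25]. Apply Hoeffding's inequality to the real and imaginary parts of a character. Its sample mean deviates by more than $\xi/2$ with probability at most $4e^{-d\xi^2/16}\le1/|G|$. There are $|G|-1$ nontrivial characters, so a suitable list exists. Since $\ln|G|=s(L-1)r^2\ln p$, the bound on $k$ follows.

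*Part (a).* Take $b=Lr$. For an $(L-1)r\times r$ matrix $\mathbf M$, let $\Gamma(\mathbf M)=\{(\mathbf v,\mathbf M\mathbf v):\mathbf v\in\mathbb F^r\}\subseteq\mathbb F^b$ be its graph. Then
$$\dim\sum_l\Gamma(\mathbf M_l)=r+\operatorname{rank}[\mathbf M_2-\mathbf M_1\ \cdots\ \mathbf M_L-\mathbf M_1].\tag{8}$$
Let the failed node have class $c$ and tuple $(\sigma_l)$. Using $\mathbb F_p\subseteq\mathbb F$, define
$$W_l=\bigoplus_{a\in G}\mathbf e_a\otimes\Gamma(\mathbf E_l-a[c]).$$
Addition in $G$ agrees with matrix addition over $\mathbb F$. This is where the characteristic enters, and it gives
$$\mathbf T_gW_l=\bigoplus_{a\in G}\mathbf e_a\otimes\Gamma(\mathbf E_l+g[c]-a[c]).$$
Since $[\mathbf E_2\ \cdots\ \mathbf E_L]=\mathbf I$, equation (8) shows that the $W_l$ form a balanced splitting.

Consider a node of another class, with tuple $(\sigma'_l)$. Its relative shifts have $g_l[c]=\sigma'_l[c]-\sigma_l[c]-\mathbf E_l$, so the $\mathbf E_l$ cancel. The term $a[c]$ also cancels in the differences in (8). What remains is built from $2L$ matrices of rank at most $t$. Thus, for this node,
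$$1-\kappa\le\frac{r+2Lt}{Lr}\le\frac1L+\frac\epsilon{2L}.\tag{9}$$
The $k/s\le\epsilon k/(2L)$ nodes of class $c$ contribute at most $1$ each. Lemma 1 gives $\delta\le(1+\epsilon)k/L$.

*Part (b).* Fix the failed node, and pick a uniform node from any one class. Its $L$ relative shifts are independent and $\xi$-biased. Complexifying a real splitting preserves $\kappa$, so Lemma 4(a) gives
$$\mathbb E\kappa\le\theta_L+2\xi\sqrt L\le\theta_L+\epsilon\tag{10}$$
within each class. Lemma 1 gives the lower bound.

By Fourier inversion, a $\xi$-biased variable takes any given value with probability at most $|G|^{-1}+\xi\le2\xi$. Two of the relative shifts therefore coincide with probability at most $L^2\xi\le\epsilon$. The last splitting in Theorem 1 then gives the upper bound.

*Part (c).* We use the multiplicity Schwartz–Zippel lemma [26]. For a nonzero polynomial of degree at most $\rho$ in $L$ variables, it states that the orders of vanishing on $\{1,\dots,w\}^L$ sum to at most $\rho w^{L-1}$.

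The same bound holds at any $w^L$ points whose coordinates are algebraically independent. Indeed, prescribed orders of vanishing form a linear system in the coefficients of the polynomial, with entries that are integer polynomials in the points. If this system has a nonzero solution at algebraically independent points, then it has deficient column rank identically. It would then have a nonzero solution on the grid.

Fix a linear scheme $(\mathbf D_l)$ and a family of $w^L$ copies from Example 1, with common shifts $g_{u,l}$. Put $\mathbf M(\mathbf z)=\sum_lz_l\mathbf T_{g_{u,l}}\mathbf D_l$, and let $\rho$ be its maximum rank over $\mathbf z\in\mathbb C^L$. A nonzero $\rho\times\rho$ minor has degree $\rho$. It vanishes at $\mathbf z$ to order at least $\rho-\operatorname{rank}\mathbf M(\mathbf z)$, because constant row operations make that many of its rows vanish there. Hence the mean rank at the weight vectors of the family is at least $(1-1/w)\rho\ge(1-\epsilon)\rho$.

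Apply Lemma 4(b) to $\mathbf C_l=\mathbf A_i^{(l)}\mathbf D_l$. It shows that $\rho$ has mean at least $\alpha/2$ over the families in each class. Now (1) gives $\delta\ge(1-\epsilon)k/2$. $\square$

**Proof of Corollary 3**: For large $p$ we have $p\ge k+L$. Choose integer weights that reduce to a Cauchy matrix modulo $p$. Over $\mathbb F_p$ the shifts commute and satisfy $(\mathbf T_g-\mathbf I)^p=\mathbf 0$, so they are simultaneously triangular with unit diagonal. Each square block minor is therefore congruent to the $\alpha$th power of the corresponding minor of the weights. It is nonzero modulo $p$, and hence nonzero in $\mathbb R$.

For the channel, take one node as the legitimate receiver and all nodes of another class as eavesdroppers. Apply Lemma 2 with (9) and (10). $\square$

**Proof of Theorem 3**: Here $\alpha=2mb$. By the Chinese remainder theorem, $D$ is linearly equivalent to the pair $(Q,P(1))$. In RDP we have $P=0$, so the last node stores an invertible linear function of $Q$.

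*Lower bounds.* Let $\mathbf X$ be multiplication by $x$ modulo $1+x+\dots+x^{q-1}$, acting on all stripes. The identity that recovers $c_i$ is a linear combination of parity checks. It therefore has the form
$$\mathbf B_0\Big(\sum_jc_j-P\Big)+\mathbf B_1\Big(\sum_j\mathbf X^jc_j-Q\Big)=0,$$
where $\mathbf B_0+\mathbf B_1\mathbf X^i=\mathbf I$. Column $j$ sends at least $\operatorname{rank}(\mathbf B_0+\mathbf B_1\mathbf X^j)$ symbols, and the node holding $Q$ sends at least $\operatorname{rank}\mathbf B_1$. In EVENODD, the node holding $P$ sends at least $\operatorname{rank}\mathbf B_0$.

Extend the field to contain a primitive $q$th root of unity $\omega$. In a suitable basis $\mathbf X=\operatorname{diag}(\omega^{a_\tau})$, where each of $\pm1,\dots,\pm m$ occurs $b$ times among the $a_\tau$. Expanding by columns,
$$f(y)=\det\big(\mathbf B_0+\mathbf B_1\operatorname{diag}(y^{a_\tau})\big)=\sum_Sf_S\,y^{a(S)},\qquad a(S)=\sum_{\tau\in S}a_\tau .$$
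Here $f_S$ is the determinant whose columns in $S$ come from $\mathbf B_1$ and whose other columns come from $\mathbf B_0$. In particular, $f_S\ne0$ implies $|S|\le\operatorname{rank}\mathbf B_1$.

The Laurent polynomial $f$ is nonzero, since $f(\omega^i)=1$. Choose sets $S^+$ and $S^-$ with $f_{S^\pm}\ne0$ that give its highest and lowest exponents. Let $Z$ be the sum over $j\ne i$ of the coranks of $\mathbf B_0+\mathbf B_1\mathbf X^j$. The order of $f$ at $\omega^j$ is at least the corresponding corank, so
$$Z\le a(S^+)-a(S^-)\le bm(m+1).\tag{11}$$
Every $S$ also satisfies $\pm a(S)-|S|/2\le b\sum_{a=1}^m(a-\frac12)=bm^2/2$. The first inequality of (11) therefore gives
$$Z\le bm^2+\operatorname{rank}\mathbf B_1.\tag{12}$$

The $2m$ surviving columns send at least $4m^2b-Z$ symbols. For RDP, (12) gives a total of at least $3m^2b$. For EVENODD, (11) and $\operatorname{rank}\mathbf B_0+\operatorname{rank}\mathbf B_1\ge2mb$ give a total of at least $(3m^2+m)b$.

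*Upper bounds.* Treat each stripe separately. Index the rows by $\mathbb Z_q$, with row $q-1$ identically zero. Choose $S\subseteq\{0,\dots,q-2\}$ of size $m$, and let $S'=\mathbb Z_q\setminus S$. Recover the lost symbols in $S$ from coefficients of $D$, and the others from coefficients of $P$.

Column $j$ sends the rows in $S'\cup(S+i-j)$, except for the zero row. Since
$$\sum_{j\ne i}|S'\cap(S+i-j)|=m(m+1),$$
the columns send $3m^2-m$ symbols in total. In RDP the last node sends $m$ more. In EVENODD, the $m$ required coefficients of $D$ follow from $m$ linear functions of $Q$ and from $P(1)$. The node holding $P$ sends $P(1)$ and $m$ coefficients. The totals are $3m^2$ and $3m^2+m+1$. $\square$

**Proof for Example 2**: Column $j$ now sends at least $\operatorname{rank}\sum_{l=-1}^1\mathbf B_l\mathbf X^{lj}$ symbols, and this matrix is invertible for $j=i$. For the eigenvalue $\omega^a$, the residues $-a,0,a$ modulo $q$ have integer representatives in an interval of length $\min(2|a|,q-|a|)$.

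Use these representatives as the exponents of $y$ in the corresponding column of the determinant. The resulting nonzero Laurent polynomial has at most
$$2b\sum_{a=1}^m\min(2a,q-a)=\Big(\frac5{12}q^2+O(q)\Big)b$$
nonzero roots, counted with multiplicity. This bounds the sum of the coranks. Subtracting it from $(q-1)^2b$ proves the claim. $\square$
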